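# Appointment Scheduling and the Effects of Booking by Recorded Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server who speeds up when customers wait can do well with slots equal to the mean service time. That mean is the unhurried one, whereas a clinic records the service it actually delivers. We ask what happens when the slot is reset to the recorded mean. We consider $n$ i.i.d. customers whose service times have a finite third moment and, even when unhurried, sometimes fall below the fully rushed mean. As $n$ grows, any slot that equals the mean it generates tends to the fully rushed mean. Mean waiting, which is bounded under the unhurried mean, then diverges, and one equation gives its order for every continuous nonincreasing response. The order is $\sqrt n$, as if the server never sped up, exactly when the unused speedup is integrable in the waiting time. This case includes piecewise linear and logit responses. Other responses give smaller powers of $n$ or powers of $\log n$, so a uniformly faster server can end up with far longer waits. In the integrable case we find the exact constant and show that the limit is reached after order $\log n$ resets. Separate records by appointment type or time of day leave the order unchanged. In contrast, a classically optimized schedule that is consistent with its own records never has a higher waiting and overtime cost than the classical optimum for unhurried service.

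*Subject classifications:* appointment scheduling; server behavior; endogenous data; heavy traffic.

## 1. Introduction

The simplest way to fill an appointment book is to give each customer the average service time. In the classical model this loads the server critically, and mean waiting in a session of $n$ customers grows like $\sqrt n$. The manuscript *Appointment Scheduling and the Effects of Customer Congestion on Service* (Anonymous n.d., henceforth ASC) studies a server who works faster when the current customer has waited longer. When this response is strong and speedup is free, ASC finds that the *mean-value solution* performs well. In its case study the rule generally beats the *nonanticipative solution*, which is optimized without regard to the response. ASC offers this as one reason for the popularity of booking by the mean.

For such a server, however, there are two means. ASC books by the *nominal* mean, which applies to a customer who has not waited. A clinic that averages its time stamps obtains the *recorded* mean, which is smaller because some visits were hurried. Booking by the recorded mean shortens the slots. This causes more waiting and more hurry, and the next recorded mean is smaller still. We study two questions:

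- Where does this process end, how much waiting does it create, and how quickly?
- Can finer records, or a different use of the same records, prevent it?

For i.i.d. customers, under the moment and catch-up assumptions of Section 3, Theorem 1 determines the order of waiting at every fixed point of the process. Waiting always diverges with $n$. Its order is governed by how the response approaches its limit. For the two response families used in ASC the order is $\sqrt n$, and Theorem 2 gives the constant and the speed of approach. Finer records leave that order unchanged (Theorem 3). The nonanticipative solution, on the other hand, keeps waiting bounded at its own fixed points (Theorem 4). In long sessions, recalibration therefore reverses the ranking of the two rules.

Section 2 discusses earlier work. Section 3 treats general responses, and Section 4 treats responses that saturate. Section 5 considers other uses of the records, Section 6 gives examples, and Section 7 concludes. All proofs are in the Appendix.

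## 2. Literature Review

Denton and Gupta (2003) optimize appointment times for exogenous service times. In that setting, de Kemp et al. (2021) study sequencing under mean-based slots, and Zhou et al. (2021) prove that equal slots are asymptotically optimal. ASC makes service times depend on waiting, with a known response. Evidence of such behavior is surveyed by Delasay et al. (2019).

Queues with waiting-dependent service were studied by Posner (1973) and Whitt (1990). Recent limit theorems for these and related state-dependent queues are due to Feng et al. (2025) and Kobayashi et al. (2026). Borovkov et al. (1992) find limits of stationary laws for nearly critical Markov chains. Denisov et al. (2025) treat chains with asymptotically zero drift by means of test functions modeled on the scale function of a diffusion. We use that idea, together with Pratt's (1964) comparison of concave functions.

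The feedback itself has precedents. The closest is Oliva and Sterman (2001), whose system dynamics model shows service standards eroding as they adjust to hurried work. Cooper et al. (2006) analyze a spiral-down caused by fitting a revenue management model to its own output. Our fixed points are performatively stable points in the sense of Perdomo et al. (2020). This article differs from these studies as follows:

- In the queueing results the load is prescribed. Here it is determined by the service times it produces, over a finite session.
- The feedback studies show that estimates drift or converge. We determine the congestion at the limit, in a problem whose contraction bound tends to one as $n$ grows.

We know of no earlier analysis of this feedback in an appointment system.

## 3. Recalibration Model for General Congestion Behavior

Customer $i$ needs service time $z_i(w)$ after waiting $w$. The nominal service time is $\xi_i=z_i(0)$. Dropping the index for a generic customer, let

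$$m(w)=\mathbb E z(w),\quad \mu=m(0),\quad m_\infty=m(\infty),\quad \sigma^2=\operatorname{Var}z(\infty),\quad h(w)=m(w)-m_\infty .$$

We call $m_\infty$ the *fully rushed mean* and $h$ the *unused speedup*.

**ASSUMPTION 1.** *The $z_i$ are i.i.d. random functions on $[0,\infty)$ that are nonnegative, continuous and nonincreasing. Moreover, $\mathbb E\xi^3<\infty$ and $m_\infty<\mu$.*

**ASSUMPTION 2.** $\mathbb P(\xi<m_\infty)>0$.

Assumption 2 says that the server can occasionally catch up even when slots are as short as $m_\infty$. It implies $\sigma>0$. It holds for lognormal service times that can be reduced by at most a fraction $\theta<1$. Throughout, $c$ and $C$ denote positive constants that depend only on the law of $z$ and may change from line to line.

### 3.1. Self-Consistent Slots

Customers arrive punctually, and customer $i$ is given a slot of length $x_i$. Waiting times and idle times satisfy $w_1=0$ and

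$$w_{i+1}=(w_i+z_i(w_i)-x_i)^+,\qquad s_i=(x_i-w_i-z_i(w_i))^+ . \tag{1}$$

Let $I_n=\sum_{i\le n}\mathbb Es_i$ be the expected idle time. Let $O_n=\mathbb Ew_{n+1}$ be the expected overrun beyond the last slot. Unless stated otherwise, all slots equal $x$. The mean wait and the recorded mean are

$$W_n(x)=\frac1n\sum_{i=1}^n\mathbb Ew_i,\qquad T_n(x)=\frac1n\sum_{i=1}^n\mathbb Ez_i(w_i).$$

*Recalibration* is the iteration $x^{0}=\mu$, $x^{k+1}=T_n(x^k)$. A slot is *self-consistent* if $T_n(x)=x$.

**PROPOSITION 1.** *Under Assumption 1, a self-consistent slot exists, and every such slot lies in $(m_\infty,\mu]$. For all $x$,*

$$n\,(x-T_n(x))=I_n-O_n . \tag{2}$$

Thus recalibration shortens the slot as long as idle time exceeds overrun. Customer waiting plays no direct part in stopping it.

### 3.2. Monotonicity Condition

The following condition is Assumption 4 of ASC. None of our theorems requires it.

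**ASSUMPTION 3.** *The function $w+z(w)$ is nondecreasing.*

**PROPOSITION 2.** *Under Assumptions 1 and 3, the self-consistent slot is unique and $x^k$ decreases to it. Every customer's waiting time is nondecreasing in $k$. The slot converges almost surely to the same limit if it is instead reset after each session to the average of all service times observed so far.*

### 3.3. Waiting under a Self-Consistent Slot

For $x\in[m_\infty,\mu]$ and $\ell\in(0,\infty]$, define

$$\lambda(w,x)=\max\{t\ge0:\mathbb Ee^{t(x-z(w))}\le1\},\qquad \Lambda(\ell)=\int_0^\ell\lambda(w,m(\ell))\,dw .$$

The function $\lambda$ is nonincreasing in both arguments and vanishes when $m(w)\le x$. Informally, $\Lambda(\ell)$ measures how hard it is to work off a delay $\ell$ when slots have length $m(\ell)$. We call the response *saturating* if $\int_0^\infty h(w)\,dw<\infty$. Let $G(\ell)=\int_0^\ell(h(w)-h(\ell))\,dw$.

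**LEMMA 1.** *Under Assumptions 1–2, $\lambda$ is bounded and is Lipschitz in $x$, uniformly in $w$. If the response is saturating, then $\Lambda(\infty)<\infty$. Otherwise $\Lambda(\ell)\sim2G(\ell)/\sigma^2\to\infty$ as $\ell\to\infty$. If $\int h^{3/2}<\infty$, then $\Lambda-2G/\sigma^2$ is bounded.*

Put $b=\mathbb E\xi^2+\mu^2$. The *level* of a slot $x\in(m_\infty,\mu]$ is the unique $L>0$ with

$$x=m(L)+b/L .$$

The next three lemmas bound waiting and idle time.

**LEMMA 2.** *Under Assumption 1, $\mathbb Ew_i\le2L$ for all $i$. Under Assumptions 1–2, $\mathbb Ew_{i+1}\ge c\min(L,\sqrt i)$ whenever $\min(L,\sqrt i)\ge C$.*

**LEMMA 3.** *Under Assumptions 1–2, let $\ell\in(0,\infty]$ have $\Lambda(\ell)<\infty$, and let $x_1,\dots,x_n\in[m(\ell),\mu]$. For every interval $J\subset[0,\infty)$ of length one,*

$$O_n+\sum_{i=1}^n(x_i-m(\ell))+\sum_{i=1}^n\mathbb P(w_i\in J)\le Ce^{\Lambda(\ell)}I_n .$$

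**LEMMA 4.** *Under Assumptions 1–2, for a slot of level $L$ and any $0<R\le L/2$,*

$$I_n\le C\left(R+e^{-\Lambda(R)}O_n+\frac nL\,e^{-\Lambda(L/2)}\right).$$

Roughly, the idle time is $ne^{-\Lambda(L)}/L$ and the overrun is $L$. Equating the two, as (2) requires, suggests the main result.

**THEOREM 1.** *Under Assumptions 1–2, let $\ell_n$ be the unique solution of*

$$\ell^{\,2}e^{\Lambda(\ell)}=\sigma^2n . \tag{3}$$

*Then $\ell_n\to\infty$. For all sufficiently large $n$, every self-consistent slot $x$ satisfies*

$$c\,\ell_n\le W_n(x)\le C\ell_n .$$

*Moreover, the self-consistent slots tend to $m_\infty$ as $n\to\infty$.*

**COROLLARY 1.** *Under Assumptions 1–2, the mean wait under a self-consistent slot has the following order, where $A>0$.*

| Unused speedup as $w\to\infty$ | Order of $W_n$ |
|---|---|
| integrable | $\sqrt n$ |
| $A/w+O(w^{-2})$ | $n^{1/(2+2A/\sigma^2)}$ |
| $\sim Aw^{-\gamma}$ with $0<\gamma<1$ | $(\log n)^{1/(1-\gamma)}$ |

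*For every response that is not saturating, $W_n=o(\sqrt n)$.*

By Lemma 2, $W_n(\mu)$ is bounded in $n$. The divergence is therefore caused entirely by replacing the nominal mean with the recorded one.

Assumption 2 cannot simply be dropped. Suppose that Assumption 3 holds and $\xi\ge\underline\xi>m_\infty$ almost surely. A slot shorter than $\underline\xi$ gives $I_n=0<O_n$. Hence the self-consistent slot is at least $\underline\xi$, and Lemma 2 keeps waiting bounded.

## 4. Saturating Congestion Behavior

The piecewise linear and logit responses of ASC are both saturating. For such responses we obtain exact asymptotics.

### 4.1. Limit and Speed of Recalibration

Run (1) with $x=m_\infty$, and let $H=\min\{i\ge1:w_{i+1}=0\}$ be the length of the first busy period. Define

$$K=\frac{\mathbb E\sum_{i=1}^Hh(w_i)}{\mathbb Es_H},\qquad q=\frac K{1+K}.$$

Thus $K$ is the unused speedup per unit of idle time at critical load. For a standard Brownian motion $B$ and $\eta\ge0$, let

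$$M_\eta=\max_{0\le t\le1}(B_t-\eta t),\qquad \psi(\eta)=\mathbb EM_\eta .$$

**LEMMA 5.** *Under Assumptions 1–2 and a saturating response, $H<\infty$ almost surely and $0<K<\infty$. Let $x=m_\infty+\epsilon$ with $\epsilon\ge0$, and put $\eta=\epsilon\sqrt n/\sigma$. As $n\to\infty$ and $\epsilon\to0$ in any manner,*

$$\frac{\sqrt n}{\sigma}\,(T_n(x)-m_\infty)=(q+o(1))(\eta+\psi(\eta)), \tag{4}$$

$$\frac{2\epsilon}{\sigma^2}\,W_n(x)=1-\mathbb EM_\eta^2+o(1). \tag{5}$$

**THEOREM 2.** *Under Assumptions 1–2 and a saturating response, let $\eta^*>0$ be the unique solution of $\eta=K\psi(\eta)$.*

*(i) For any choice of self-consistent slots $x$, as $n\to\infty$,*

$$\frac{\sqrt n}{\sigma}(x-m_\infty)\to\eta^*,\qquad \frac{W_n(x)}{\sigma\sqrt n}\to\frac{1-\mathbb EM_{\eta^*}^2}{2\eta^*}. \tag{6}$$

*(ii) Put $k_n^*=\log n/(2\log(1+1/K))$. Fix $\zeta\in(0,1)$, and let $k=k(n)\to\infty$. If $k\le(1-\zeta)k_n^*$, then*

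$$W_n(x^{k+1})/W_n(x^k)\to1+1/K .$$

*If $k\ge(1+\zeta)k^*_n$, then (6) holds with $x=x^k$.*

Early resets thus multiply waiting by a nearly constant factor, while changing the slot by geometrically smaller amounts. The slot can appear to have settled while waiting is still growing quickly.

### 4.2. Several Appointment Types and Finer Records

Now let the customers be independent and belong to finitely many types, in any order. Partition the positions $1,\dots,n$ into groups, each containing a single type. A group may be a whole type, a part of the day, or one position. A schedule is *self-consistent* if each $x_i$ equals the average of $\mathbb Ez_j(w_j)$ over the group of $i$.

**THEOREM 3.** *Suppose that each type is saturating and satisfies Assumptions 1–2, except that $m_\infty=\mu$ is allowed. A self-consistent schedule exists. For sufficiently large $n$, every such schedule has a mean wait between $c\sqrt n$ and $C\sqrt n$. The constants depend on the laws of the types, but not on the order or the partition.*

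## 5. Properties of Other Recalibration Rules

### 5.1. Case of the Nonanticipative Solution

Let $a$ be a vector of arrival times with $a_1=0$, and let $d$ be the session length. With nonnegative weights, the objective of ASC is

$$g(a)=\mathbb E\Big[\sum_i\alpha_iw_i+\sum_i\beta_i(\xi_i-z_i(w_i))+(a_n+w_n+z_n(w_n)-d)^+\Big].$$

Suppose that a scheduler records the distribution of each $z_i(w_i)$ under $a$. The scheduler then treats these as independent, exogenous service times. Let $\hat g(a';a)$ be the waiting and overtime cost that this fitted model assigns to a schedule $a'$. Call $a$ a *self-consistent nonanticipative solution* if it minimizes $\hat g(\cdot\,;a)$. Let $\hat g^*$ be the optimal waiting and overtime cost when the service times are the nominal ones, $\xi_i$.

**THEOREM 4.** *Let the $z_i$ be independent, nonnegative, continuous and nonincreasing, with $\mathbb E\xi_i<\infty$. For every $n$, a self-consistent nonanticipative solution exists. The true expected waiting and overtime cost of every such solution is at most $\hat g^*$.*

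*If also Assumption 1 holds, $\alpha_i=\alpha>0$, $\beta_i=\beta$ and $d=n\mu$, then these solutions have mean wait $O(1)$ and total cost $O(n)$.*

With these weights and Assumptions 1–2, a self-consistent mean-value solution costs at least $c\alpha n\ell_n$ for large $n$. Its cost ratio to any self-consistent nonanticipative solution, and hence to the optimum of $g$, tends to infinity.

### 5.2. Case of a Buffered Mean

A buffer also gives protection, in the form of Kingman's (1962) bound with recorded moments.

**PROPOSITION 3.** *Under Assumption 1, suppose that $x=T_n(x)+\Delta$ with $\Delta>0$. Let $v$ be the variance of the service time of a uniformly chosen customer. Then, for every $n$,*

$$W_n(x)\le\frac{v+\Delta^2}{2\Delta}.$$

## 6. Numerical Results

The values below are evaluations of the limit formulas. No simulation is involved.

### 6.1. A Solvable Example

Let $z(w)=(\theta\mu-w)^++E$, where $E$ is exponential with mean $(1-\theta)\mu$ and $0<\theta<1/2$. The server makes up delay minute for minute, up to a limit of $\theta\mu$ per customer. The Appendix shows that

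$$K=\left(\frac{1-\theta}{1-2\theta}\right)^2-1 . \tag{7}$$

With $\bar\Phi=1-\Phi$ the standard normal tail, the moments of $M_\eta$ are (Abate and Whitt 1987)

$$\eta\,\psi(\eta)=\tfrac12-(1+\eta^2)\bar\Phi(\eta)+\eta\Phi'(\eta),$$

$$\eta^2\,\mathbb EM_\eta^2=\tfrac12-(1-2\eta^2-\eta^4)\bar\Phi(\eta)-\eta(1+\eta^2)\Phi'(\eta).$$

For comparison, a server with the same nominal times who never speeds up has $W_n(\mu)\sim\frac23\sqrt{2/\pi}\,\sigma\sqrt n$.

**Table 1. Long-session limits under recalibration.**

| $\theta$ | Growth per reset, $1+1/K$ | $\eta^*$ | $\lim W_n/(\sigma\sqrt n)$ | Waiting relative to no speedup |
|---|---|---|---|---|
| 0.1 | 4.76 | 0.19 | 0.49 | 92% |
| 0.2 | 2.29 | 0.46 | 0.43 | 80% |
| 0.3 | 1.48 | 0.92 | 0.35 | 65% |

A server who can save 20% of the mean service time ends up saving nearly all of it on average. Customers still experience 80% of the waiting they would have had with no speedup at all.

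### 6.2. The Outpatient Clinic Model

Type A visits in the case study of ASC are lognormal, with mean 59.94 minutes and standard deviation 34.14 minutes. The response is $z(w)=\xi(1-\theta\min(w/\tau,1))$, with $\theta=0.28$ and $\tau=60$. We note the following:

- In long sessions of such visits, recalibration drives the slot from 59.94 minutes toward 43.16 minutes, and waiting has order $\sqrt n$. Theorem 3 gives the same order when the two unresponsive types are included.
- Consider instead $z(w)=\xi(1-\theta w/(\tau+w))$. This server has the same nominal and fully rushed times and is slower at every positive waiting time. Here $A=\theta\mu\tau$ and $2A/\sigma^2\approx3.33$. Self-consistent waiting therefore has order about $n^{0.19}$, far below that of the faster server.

ASC found optimal schedules to be insensitive to the shape of the response when it compared two saturating shapes. Corollary 1 shows that under recalibration the tail of the response is decisive.

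## 7. Conclusion

For i.i.d. customers under Assumptions 1–2, our two questions have the following answers:

- Booking by the recorded mean uses up the server's ability to catch up. In long sessions the self-consistent slot approaches the fully rushed mean, and waiting diverges at the rate given by (3). For saturating responses, order $\log n$ resets restore the $\sqrt n$ waiting of a server who does not respond.
- For saturating responses, finer records do not change this order. Waiting stays bounded if one books by the nominal mean, adds a fixed buffer to the recorded mean, or uses a self-consistent solution of the classical optimization model.

Theorems 1–3 concern long sessions and do not quantify the loss in a session of 15 patients. Propositions 1–3 and the cost bound of Theorem 4 hold for every $n$. We have not shown that iterating the nonanticipative solution converges, or that recalibration converges when the response is nonsaturating and Assumption 3 fails. These questions remain open, as does the case of a server who slows down with fatigue.

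## References

Abate, J., W. Whitt. 1987. Transient behavior of regulated Brownian motion, I: Starting at the origin. *Advances in Applied Probability* **19** 560–598.

Anonymous. n.d. Appointment scheduling and the effects of customer congestion on service. Manuscript submitted to *Management Science*.

Borovkov, A. A., G. Fayolle, D. A. Korshunov. 1992. Transient phenomena for Markov chains and applications. *Advances in Applied Probability* **24** 322–342.

Cooper, W. L., T. Homem-de-Mello, A. J. Kleywegt. 2006. Models of the spiral-down effect in revenue management. *Operations Research* **54** 968–987.

de Kemp, M. A., M. Mandjes, N. Olver. 2021. Performance of the smallest-variance-first rule in appointment sequencing. *Operations Research* **69** 1909–1935.

Delasay, M., A. Ingolfsson, B. Kolfal, K. Schultz. 2019. Load effect on service times. *European Journal of Operational Research* **279** 673–686.

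Denisov, D., D. Korshunov, V. Wachtel. 2025. *Markov Chains with Asymptotically Zero Drift: Lamperti's Problem*. Cambridge University Press.

Denton, B., D. Gupta. 2003. A sequential bounding approach for optimal appointment scheduling. *IIE Transactions* **35** 1003–1016.

Feng, C., J. J. Hasenbein, G. Pang. 2025. Sample path moderate deviation principle for queues with waiting-time dependent interarrival and service times. arXiv:2510.27226.

Kingman, J. F. C. 1962. Some inequalities for the queue GI/G/1. *Biometrika* **49** 315–324.

Kobayashi, M., M. Miyazawa, Y. Sakuma. 2026. Heavy-traffic limit of stationary distributions of a state-dependent queue. arXiv:2604.08887.

Meyn, S., R. L. Tweedie. 2009. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Oliva, R., J. D. Sterman. 2001. Cutting corners and working overtime: Quality erosion in the service industry. *Management Science* **47** 894–914.

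Perdomo, J. C., T. Zrnic, C. Mendler-Dünner, M. Hardt. 2020. Performative prediction. arXiv:2002.06673.

Posner, M. 1973. Single-server queues with service time dependent on waiting time. *Operations Research* **21** 610–616.

Pratt, J. W. 1964. Risk aversion in the small and in the large. *Econometrica* **32** 122–136.

Robbins, H., D. Siegmund. 1971. A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*. Academic Press, 233–257.

Tchen, A. H. 1980. Inequalities for distributions with given marginals. *Annals of Probability* **8** 814–827.

Whitt, W. 1990. Queues with service times and interarrival times depending linearly and randomly upon waiting times. *Queueing Systems* **6** 335–351.

Zhou, S., Y. Ding, W. T. Huh, G. Wan. 2021. Constant job-allowance policies for appointment scheduling: Performance bounds and numerical analysis. *Production and Operations Management* **30** 2211–2231.

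## Appendix

We use the following facts throughout. The function $z_i$ is independent of $w_i$. For $x\in[m_\infty,\mu]$ and $w\in[0,\infty]$, the increment $X=z(w)-x$ satisfies

$$-\mu\le X\le\xi,\qquad \mathbb EX^2\le b .$$

Under Assumption 2, fix $\delta,p>0$ with $\mathbb P(\xi\le m_\infty-\delta)\ge p$. Then $\delta\le\mu$ and $\mathbb P(X\le-\delta)\ge p$. Also, $z(w)$ is nondegenerate, because its mean is at least $m_\infty$.

Squaring (1) gives

$$\mathbb Ew_{i+1}^2-\mathbb Ew_i^2=2\mathbb E[w_i(m(w_i)-x_i)]+\mathbb E(z_i(w_i)-x_i)^2-\mathbb Es_i^2 . \tag{8}$$

For a saturating response, $wh(w)$ is bounded and tends to zero as $w\to\infty$. In that case, slots in $[m_\infty,\mu]$ satisfy

$$\mathbb Ew_{i+1}^2\le Ci . \tag{9}$$

### Proof of Proposition 1

Sum $w_{i+1}=w_i+z_i(w_i)-x+s_i$ over $i$ and take expectations to obtain (2). The map $T_n$ is continuous by dominated convergence. Since $w_1=0$, its values lie in $[m_\infty+h(0)/n,\mu]$. It therefore has a fixed point, and all fixed points lie in that interval. □

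### Proof of Proposition 2

Under Assumption 3, induction shows that $w_i$ and $w_i+z_i(w_i)$ are nonincreasing in $x$. Hence $s_i$ and $T_n$ are nondecreasing in $x$. Since $s_n-w_{n+1}=x-w_n-z_n(w_n)$, equation (2) gives

$$n(x-T_n(x))-x=\sum_{i<n}\mathbb Es_i-\mathbb E[w_n+z_n(w_n)].$$

The right side is nondecreasing in $x$. Thus $T_n$ is a nondecreasing contraction with modulus at most $1-1/n$. Together with $T_n(\mu)\le\mu$, this proves the first two sentences.

Let $x^*$ be the fixed point, and let $y_k$ be the running average after $k$ sessions. Then $y_{k+1}=(ky_k+Y_{k+1})/(k+1)$, where $Y_{k+1}$ has conditional mean $T_n(y_k)$ and conditional variance at most $\mathbb E\xi^2$. Therefore

$$\mathbb E[(y_{k+1}-x^*)^2\mid y_0,\dots,y_k]\le\Big(1-\frac1{n(k+1)}\Big)(y_k-x^*)^2+\frac{\mathbb E\xi^2}{(k+1)^2}.$$

By the supermartingale theorem of Robbins and Siegmund (1971), almost surely $(y_k-x^*)^2$ converges and $\sum_k(y_k-x^*)^2/(k+1)<\infty$. The limit is thus zero. □

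### Proof of Lemma 1

Since $\mathbb Ee^{-tX}\ge pe^{t\delta}$, we have $\lambda\le\bar\lambda:=\delta^{-1}\log(1/p)$. If $m(w)>x$, then $\lambda(w,x)$ is the positive root of $\mathbb Ee^{-tX}=1$.

Let $V_w(t)$ be the variance of $z(w)$ under the probability with density proportional to $e^{-tz(w)}$. This function is continuous and positive on the compact set $[0,\infty]\times[0,\bar\lambda]$. Its derivative in $t$ is bounded there, because $\mathbb E\xi^3<\infty$. Define

$$Q_w(t)=m(w)+t^{-1}\log\mathbb Ee^{-tz(w)},\qquad Q_w(0)=0 .$$

Then

$$Q_w'(t)=\int_0^1uV_w(ut)\,du\ge c,\qquad Q_w(\lambda(w,x))=(m(w)-x)^+ .$$

This proves the Lipschitz property. It also gives $\lambda(w,x)\le C(m(w)-x)^+\le Ch(w)$, so $\Lambda(\infty)<\infty$ for a saturating response.

Put $e=z(w)-z(\infty)$, which lies in $[0,\xi]$ and has mean $h(w)$. By Cauchy–Schwarz, $\mathbb E[\xi e]\le(h(w)\mathbb E\xi^3)^{1/2}$. Hence $|V_w(0)-\sigma^2|\le Ch(w)^{1/2}$. It follows that $|Q_w'-\sigma^2/2|\le Ch(w)^{1/2}$ on $[0,\lambda(w,x)]$. Taking $x=m(\ell)$ and integrating over $w$, we obtain

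$$\Big|\Lambda(\ell)-\frac{2G(\ell)}{\sigma^2}\Big|\le C\int_0^\ell h(w)^{1/2}\,(h(w)-h(\ell))\,dw .$$

The right side is bounded if $\int h^{3/2}<\infty$. In general it is at most $CR+Ch(R)^{1/2}G(\ell)$ for every $R$. Finally, $G(\ell)$ increases to $\int_0^\infty h$ by monotone convergence. This proves the remaining claims. □

### Proof of Lemma 2

Let $Y_i=z_i(L)-x$. These variables are i.i.d. with mean $-b/L$.

*Upper bound.* Define $v_1=0$ and $v_{i+1}=\max(\xi_i,v_i+Y_i)$. If $w_i\le L$, then $w_{i+1}\le L+\xi_i$. Otherwise $w_{i+1}\le(w_i+Y_i)^+$. By induction, $w_i\le L+v_i$. Since $v_{i+1}^2\le\xi_i^2+(v_i+Y_i)^2$,

$$\mathbb Ev_{i+1}^2\le\mathbb Ev_i^2-\frac{2b}L\,\mathbb Ev_i+2b .$$

Summing shows that the average of $\mathbb Ev_1,\dots,\mathbb Ev_N$ is at most $L$ for every $N$. The recursion for $v$ is monotone and starts at its smallest state, so $\mathbb Ev_i$ is nondecreasing in $i$. Hence $\mathbb Ev_i\le L$.

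*Lower bound.* By the proof of Lemma 1, $\operatorname{Var}Y_i\ge\sigma_0^2$ for a constant $\sigma_0>0$. Choose $c_1>0$ with $c_1b\le\sigma_0/4$ and $c_1^2b\le1/128$. Let $k=\min(i,\lfloor c_1^2L^2\rfloor)$, and let $S_t$ be the sum of the last $t$ of $Y_1,\dots,Y_i$.

If $w_j\le L$, then $w_{j+1}\ge w_j+Y_j$. Otherwise $w_{j+1}\ge L-\mu$. Considering the last $j\in(i-k,i]$ with $w_j>L$, if there is one, gives

$$w_{i+1}\ge\min\Big\{S_k,\;L-\mu+\min_{0\le t\le k}S_t\Big\}.$$

Our choice of $k$ ensures $|\mathbb ES_k|\le\min(\sigma_0\sqrt k/4,\,L/4)$. For $k\ge C$, the Berry–Esseen theorem gives

$$\mathbb P(S_k-\mathbb ES_k\ge\sigma_0\sqrt k/2)\ge1/4 .$$

Kolmogorov's inequality gives

$$\mathbb P\big(\min_{t\le k}(S_t-\mathbb ES_t)<-L/4\big)\le16kb/L^2\le1/8 .$$

If $L\ge4\mu$, then $w_{i+1}\ge\min(\sigma_0\sqrt k/4,\,L/4)$ with probability at least $1/8$. □

### Proof of Lemma 3

For $y\ge-\mu$, write $\lambda(y)=\lambda(y^+,m(\ell))$, and define

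$$r(y)=\tfrac12\mathbb E\big[\xi^2(\lambda(y)-\lambda(y+\delta+\xi))\big],\qquad \kappa(y)=\lambda(y)+\frac2{p\delta^2}\Big(r(y)+\mathbf 1\{y\in J+[-\delta,0]\}\Big).$$

We have $\int_{-\mu}^\infty r\le\frac12\bar\lambda\,\mathbb E[\xi^2(\delta+\xi)]$, and so $\int_{-\mu}^\infty\kappa\le\Lambda(\ell)+C$. Let

$$f(y)=\int_0^y\exp\Big(-\int_{-\mu}^t\kappa(u)\,du\Big)dt . \tag{10}$$

Then $\rho\le f'\le1$, where $\rho=\exp(-\int_{-\mu}^\infty\kappa)\ge ce^{-\Lambda(\ell)}$.

Fix $w\ge0$ and put $X=z(w)-m(\ell)$. We claim that

$$\mathbb Ef(w+X)\le f(w)-\rho\,\mathbf 1_J(w). \tag{11}$$

Let $U(t)=\int_0^te^{-\lambda(w)u}du$. If $\lambda(w)>0$, then $\mathbb EU(X)=0$. Otherwise $\mathbb EU(X)=\mathbb EX\le0$. Put

$$r_0=\tfrac12\mathbb E[\xi^2(\lambda(w)-\lambda(w+\xi))],\qquad D=\frac2{p\delta^2}(r_0+\mathbf 1_J(w)).$$

For upward moves, take $0\le u\le\xi$. Then

$$\frac{f'(w+u)}{f'(w)}\le e^{-u\lambda(w+\xi)}\le e^{-u\lambda(w)}+u\,(\lambda(w)-\lambda(w+\xi)).$$

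For downward moves, note that $\kappa\ge\lambda(w)$ on $[w-\mu,w]$. Since $r\ge r_0$ on $[w-\delta,w]$, we also have $\kappa\ge\lambda(w)+D$ on that interval. Hence, for $0\le u\le\mu$,

$$\frac{f'(w-u)}{f'(w)}\ge e^{u\lambda(w)}+D\min(u,\delta).$$

Integrating these bounds over $u$ gives

$$\frac{f(w+X)-f(w)}{f'(w)}\le U(X)+\frac{\xi^2}2(\lambda(w)-\lambda(w+\xi))-\frac{D\delta^2}2\,\mathbf 1\{X\le-\delta\}.$$

The right side has expectation at most $r_0-Dp\delta^2/2=-\mathbf 1_J(w)$. This proves (11).

Finally, $\rho\le f'\le1$ implies

$$f(w_{i+1})\le f(w_i+z_i(w_i)-m(\ell))-\rho\,(x_i-m(\ell))+s_i .$$

Take expectations, apply (11), and sum over $i$. The lemma follows from $f(0)=0$ and $f(w_{n+1})\ge\rho w_{n+1}$. □

### Proof of Lemma 4

Define $f$ by (10), now with

$$\kappa(y)=\lambda(y+\mu,x)\,\mathbf 1\{y+\mu\le L/2\}.$$

Let $\rho$ be its limiting slope. For $R\le L/2$, Lemma 1 gives

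$$\lambda(u,x)\ge\lambda(u,m(L))-C/L\ge\lambda(u,m(R))-C/L .$$

Hence $f'\le Ce^{-\Lambda(R)}$ on $[R,\infty)$. It follows that

$$f(y)\le R+Ce^{-\Lambda(R)}y\quad(y\ge0),\qquad \rho\le Ce^{-\Lambda(L/2)} .$$

Let $\varphi(0)=0$ and $\varphi'(y)=\min\{1,(2y/L-1)^+\}$, and put $F=f-\rho\varphi$. With $X=z(w)-x$, the bound $\varphi''\le2/L$ gives

$$\mathbb E\varphi(w+X)-\varphi(w)\le\varphi'(w)(m(w)-x)+b/L .$$

We show that $\mathbb EF(w+X)-F(w)\ge-2\rho b/L$ for all $w\ge0$.

- Suppose $w<L/2$ and $m(w)>x$. Then $\kappa\le\lambda(w,x)$ on $[w-\mu,\infty)$. Therefore $f(w+X)-f(w)\ge f'(w)\int_0^Xe^{-\lambda(w,x)u}du$, and the right side has mean zero. Since $\varphi'(w)=0$, the bound holds.
- Otherwise $\kappa=0$ on $(w-\mu,\infty)$, so $f$ is linear there with slope $\rho$. The drift of $F$ is then at least $\rho(1-\varphi'(w))(m(w)-x)-\rho b/L$. The first term vanishes for $w\ge L$. For $w<L$ it is at least $-\rho b/L$.

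On $[-\mu,0]$ we have $F'\ge e^{-\bar\lambda\mu}$. Thus

$$F(w_{i+1})\ge F(w_i+z_i(w_i)-x)+e^{-\bar\lambda\mu}s_i .$$

Taking expectations and summing gives $e^{-\bar\lambda\mu}I_n\le\mathbb Ef(w_{n+1})+2n\rho b/L$. The bounds on $f$ and $\rho$ complete the proof. □

### Proof of Theorem 1

By Lemma 1 and the monotonicity of $\lambda$, the function $\Lambda$ is finite, continuous and nondecreasing on $(0,\infty)$. Hence $N(\ell)=\ell^2e^{\Lambda(\ell)}/\sigma^2$ increases continuously from $0$ to $\infty$, and

$$N(t\ell)\ge t^2N(\ell)\qquad(t\ge1). \tag{12}$$

So $\ell_n$ is well defined, tends to infinity, and is at most $\sigma\sqrt n$.

Let $x$ be self-consistent with level $L$. By (2), $I_n=O_n$. Lemma 3 with $\ell=L$, followed by Lemma 2, gives

$$nb/L\le Ce^{\Lambda(L)}O_n\le2CLe^{\Lambda(L)} .$$

Thus $N(L)\ge cn$, and (12) gives $L\ge c\ell_n$. In particular, $x=m(L)+b/L\to m_\infty$. Applying Lemma 2 to the second half of the session gives $W_n(x)\ge c\min(L,\sqrt n)\ge c\ell_n$.

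We turn to the upper bound. For a saturating response, $\ell_n\ge c\sqrt n$, and (9) suffices. Otherwise $\Lambda$ is unbounded. Fix $R$ such that the coefficient of $O_n$ in Lemma 4 is at most $1/2$. For large $n$ we have $L\ge2R$, and therefore

$$O_n\le CR+Cne^{-\Lambda(L/2)}/L .$$

By Lemma 2, $O_n\ge c\min(L,\sqrt n)\to\infty$, so the term $CR$ can be absorbed. This leaves

$$L\min(L,\sqrt n)\,e^{\Lambda(L/2)}\le Cn .$$

Since $\Lambda(L/2)\to\infty$, we must have $L<\sqrt n$ for large $n$. Then $N(L/2)\le Cn$, and (12) gives $L\le C\ell_n$. Lemma 2 yields $W_n(x)\le2L\le C\ell_n$. □

### Proof of Corollary 1

Apply Lemma 1 to (3). In the first row, $\Lambda$ is bounded. In the second, $\Lambda(\ell)=(2A/\sigma^2)\log\ell+O(1)$. In the third,

$$\Lambda(\ell)\sim\frac{2A\gamma}{\sigma^2(1-\gamma)}\,\ell^{1-\gamma}.$$

For any nonsaturating response, $\ell_n^2/n=\sigma^2e^{-\Lambda(\ell_n)}\to0$. □

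### Proof of Lemma 5

Let $\nu=\sum_{i\le n}\mathbb P(w_i\in\cdot)$. In this notation,

$$n(T_n(x)-m_\infty)=\nu(h),\qquad \nu(h)+I_n=O_n+n\epsilon . \tag{13}$$

*Step 1: $\nu(h)/I_n\to K$.* Since $z_i(w_i)\ge z_i(\infty)$, Lemma 3 with $\ell=\infty$ gives

$$CI_n\ge O_n+n\epsilon\ge\mathbb E\Big(\sum_{i\le n}(z_i(\infty)-m_\infty)\Big)^+\to\infty .$$

Let $P_x$ be the transition kernel of (1), and write $P=P_{m_\infty}$. By Assumption 2, state $0$ can be reached from every state under $P$. Since $s_i\le\mu\mathbf 1\{w_{i+1}=0\}$, the last display with $\epsilon=0$ shows that the expected number of visits to $0$ is infinite. Thus $0$ is a recurrent accessible atom, and $H<\infty$ almost surely.

A chain with such an atom has a $\sigma$-finite invariant measure that is unique up to scaling. It is the expected occupation measure of one excursion from the atom (Meyn and Tweedie 2009, Theorem 10.2.1). Here that measure is $\pi_0=\mathbb E\sum_{i\le H}\mathbf 1\{w_i\in\cdot\}$.

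By Lemma 3, $\nu/I_n$ gives mass at most $C$ to each unit interval. Every subsequence therefore has a further subsequence with a vague limit $\pi$ on $[0,\infty)$. Let $\phi$ be continuous with compact support, and put $\bar s_x(w)=\mathbb E(x-w-z(w))^+$. The functions $P_x\phi$ and $\bar s_x$ are continuous and vanish outside a fixed compact set. They converge uniformly as $x\to m_\infty$. Moreover,

$$\nu(P_x\phi-\phi)=\mathbb E\phi(w_{n+1})-\phi(0)=O(1),\qquad \nu(\bar s_x)=I_n .$$

Dividing by $I_n$ shows that $\pi P=\pi$ and $\pi(\bar s_{m_\infty})=1$. Hence $\pi=\pi_0/\mathbb Es_H$, whatever the subsequence.

For integer $R$, the part of $\nu(h)/I_n$ coming from $[R,\infty)$ is at most $C\sum_{j\ge R}h(j)$. This tends to zero as $R\to\infty$. Therefore $\nu(h)/I_n\to\pi(h)=K<\infty$. Also $K>0$, because $\pi(\{0\})>0$ and $h(0)>0$.

*Step 2: comparison with a fully rushed server.* By Lemma 3, (13) and (9), for each fixed $R$,

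$$\nu([0,R])\le C(R+1)(\sqrt n+n\epsilon)=o(n). \tag{14}$$

Define $u_1=0$ and $u_{i+1}=(u_i+z_i(\infty)-x)^+$, and let $D_i=w_i-u_i$. Then

$$0\le D_i\le w_i,\qquad D_{i+1}\le D_i+z_i(w_i)-z_i(\infty).$$

Squaring and summing gives $\mathbb ED_{n+1}^2\le\nu(\chi)$, where

$$\chi(w)=2wh(w)+\mathbb E(z(w)-z(\infty))^2 .$$

This function is bounded and tends to zero at infinity. By (14), $\mathbb ED_{n+1}^2=o(n)$.

The variable $u_{n+1}$ is distributed as the maximum of an $n$-step random walk with drift $-\epsilon$ and step variance $\sigma^2$. For fixed $\eta$, Donsker's theorem shows that $u_{n+1}/(\sigma\sqrt n)$ converges in law to $M_\eta$. The third moments are bounded, by the Doob and Marcinkiewicz–Zygmund inequalities, so the first two moments converge. These moments are nonincreasing in $\eta$, and their limits are continuous and vanish at infinity. The convergence is therefore uniform in $\eta\ge0$. Consequently,

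$$\frac{O_n}{\sigma\sqrt n}=\psi(\eta)+o(1),\qquad\frac{\mathbb Ew_{n+1}^2}{\sigma^2n}=\mathbb EM_\eta^2+o(1). \tag{15}$$

*Step 3: conclusion.* Step 1 and (13) give $\nu(h)=(q+o(1))(O_n+n\epsilon)$. Equation (4) now follows from (15), because $\eta+\psi(\eta)\ge\psi(0)>0$.

Summing (8) gives $\mathbb Ew_{n+1}^2=-2\epsilon nW_n(x)+\nu(\chi_x)$, where

$$\chi_x(w)=2wh(w)+\mathbb E(z(w)-x)^2-\mathbb E\big[((x-w-z(w))^+)^2\big].$$

This function is uniformly bounded and tends to $\sigma^2$ as $w\to\infty$ and $x\to m_\infty$. By (14), $\nu(\chi_x)=n\sigma^2+o(n)$. Together with (15), this proves (5). □

### Proof of Theorem 2

*(i)* The function $\psi$ is positive, nonincreasing and 1-Lipschitz. Hence $\eta/(\eta+\psi(\eta))$ increases continuously from $0$ to $1$, and it equals $q$ exactly at $\eta^*$. Self-consistent slots have $\epsilon\to0$ by Theorem 1. Equation (4) then gives $\eta\to\eta^*$, and (5) gives the limit of the mean wait.

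*(ii)* Write $\epsilon_k=x^k-m_\infty$ and $\eta_k=\epsilon_k\sqrt n/\sigma$. Fix $0<q_-<q<q_+<1$. By (4), there is $\bar\epsilon\in(0,h(0))$ such that, for large $n$, the condition $\epsilon_k\le\bar\epsilon$ implies

$$q_-(\eta_k+\psi(\eta_k))\le\eta_{k+1}\le q_+(\eta_k+\psi(\eta_k)). \tag{16}$$

For large $n$, the upper bound also gives $\epsilon_{k+1}\le\bar\epsilon$.

Let $\bar L$ be the level of $m_\infty+\bar\epsilon$. While $\epsilon_k>\bar\epsilon$, equation (2) and Lemmas 2 and 3 give

$$\epsilon_k-\epsilon_{k+1}\ge c\bar\epsilon-2\bar L/n .$$

So the first index $k_0$ with $\epsilon_{k_0}\le\bar\epsilon$ is bounded uniformly in large $n$.

Next, $I_n\le\mu\,\nu(\{0\})\le\mu\,\nu(h)/h(0)$, where the first inequality uses $w_1=0$. With (13), this gives $\epsilon_{k+1}\ge c\epsilon_k$ for all $k$. Hence $\epsilon_{k_0}$ is bounded away from zero uniformly in large $n$.

The maps $\eta\mapsto q_\pm(\eta+\psi(\eta))$ are nondecreasing contractions with moduli at most $q_\pm$. Let $\eta_\pm$ be their fixed points. Iterating (16), for $k\ge k_0$,

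$$\max\big\{\eta_{k_0}q_-^{\,k-k_0},\;\eta_-(1-q_-^{\,k-k_0})\big\}\le\eta_k\le\eta_++\eta_{k_0}q_+^{\,k-k_0}.$$

Here $\eta_{k_0}$ has exact order $\sqrt n$. In particular, $\epsilon_k\to0$ as $k,n\to\infty$. Note also that $q^{k_n^*}=n^{-1/2}$.

Suppose $k\le(1-\zeta)k_n^*$. Choosing $q_-$ close to $q$ shows that $\eta_k\to\infty$. Then (4) gives $\epsilon_{k+1}/\epsilon_k\to q$. By (5), $W_n(x^j)\sim\sigma^2/(2\epsilon_j)$ for $j=k,k+1$. The ratio of the mean waits therefore tends to $1/q=1+1/K$.

Suppose $k\ge(1+\zeta)k_n^*$. For $q_+$ close to $q$, all limit points of $\eta_k$ lie in $[\eta_-,\eta_+]$. Letting $q_\pm\to q$ gives $\eta_k\to\eta^*$, and (5) completes the proof. □

### Proof of Theorem 3

Each group average lies between the fully rushed mean and the nominal mean of its type, and it depends continuously on the slots. Brouwer's theorem gives existence.

At a self-consistent schedule, $\sum_ix_i=\sum_i\mathbb Ez_i(w_i)$, so $I_n=O_n$. The bound (9) remains valid. It gives $I_n\le C\sqrt n$ and the upper bound on the mean wait $W$.

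The proof of Lemma 3 with $\ell=\infty$ extends to several types. Use the largest nominal mean in place of $\mu$, take common values of $\delta$ and $p$, and let $\kappa$ be the sum of the functions $\kappa$ of the individual types. The proof of (11) used only lower bounds on $\kappa$, so (11) holds for each type with the same $f$. Hence $\sum_i\mathbb P(w_i\in J)\le C\sqrt n$ for every unit interval $J$. By Markov's inequality,

$$\frac n2\le\sum_{i=1}^n\mathbb P(w_i\le2W)\le C(2W+1)\sqrt n .$$

This is the lower bound. □

### Proof of Theorem 4

Under $a$, let $Z_1,\dots,Z_n$ be independent, with $Z_i$ distributed as $z_i(w_i)$. Take them independent of the true system. Each $Z_i$ is stochastically smaller than $\xi_i$, so

$$\min_{a'}\hat g(a';a)\le\hat g^* .$$

The fitted overtime is at least $a_i'-d$ for each $i$. The minimum is therefore attained, and all minimizers lie in $[0,d+\hat g^*]^n$. The function $\hat g(a';a)$ is convex in $a'$. It is jointly continuous, as one sees by taking $Z_i$ from the $i$th of $n$ independent copies of the system and using dominated convergence. Kakutani's theorem gives a self-consistent solution.

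It remains to show that the fitted model overestimates the true cost of $a$. We use the rearrangement inequality for oppositely ordered variables (see Tchen 1980). Since $z_i$ is nonincreasing, every convex $\phi$ satisfies

$$\phi(w+z_i(w))+\phi(w'+z_i(w'))\le\phi(w+z_i(w'))+\phi(w'+z_i(w)).$$

Take $w=w_i$, and let $w'$ be an independent copy. This gives

$$\mathbb E\phi(w_i+z_i(w_i))\le\mathbb E\phi(w_i+Z_i).$$

Let $\tilde w_i$ be the waiting times of the fitted model under $a$. The map $y\mapsto(y-t)^+$ is nondecreasing and convex. By induction on $i$,

$$\mathbb E\phi(w_i+z_i(w_i))\le\mathbb E\phi(\tilde w_i+Z_i)$$

for all nondecreasing convex $\phi$. Each expected wait, and the expected overtime, is thus at most its fitted value. At a self-consistent solution, their weighted sum is at most $\hat g(a;a)\le\hat g^*$.

For the last claim, use slots of length $\mu+1$ with nominal service times. Kingman's (1962) bound gives expected waits of at most $\operatorname{Var}(\xi)/2$. The expected overtime is at most $n+\operatorname{Var}(\xi)/2$. Hence $\hat g^*=O(n)$. The speedup cost of any schedule is at most $\beta\mu n$. □

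### Proof of Proposition 3

Let $w$ be the wait of a uniformly chosen customer. Summing (8) and dividing by $n$ gives

$$0\le2\mathbb E[w(m(w)-x)]+v+\Delta^2 .$$

Since $m$ is nonincreasing, $\mathbb E[w\,m(w)]\le\mathbb Ew\,\mathbb Em(w)=W_n(x)T_n(x)$. Therefore $2\Delta W_n(x)\le v+\Delta^2$. □

### Proof of Equation (7)

Choose units with $m_\infty=1$, and put $t=\theta/(1-\theta)<1$. Then $w+z(w)=\max(w,t)+E$. Let $\pi$ be Lebesgue measure on $[0,\infty)$ plus an atom of mass $1-t$ at $0$.

Under $\pi$, the image of $\max(w,t)$ is a unit atom at $t$ plus Lebesgue measure above $t$. Adding $E$ and subtracting $1$ turns this into Lebesgue measure on $[t-1,\infty)$. Taking the positive part returns $\pi$, so $\pi$ is invariant.

The associated idle time is $(1-t)^2/2$, and $\pi(h)=t(1-t)+t^2/2$. By the uniqueness used in Lemma 5, $K$ is the ratio of the second quantity to the first. Thus $K=(1-t)^{-2}-1$, which is (7). □
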